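# Extrapolated Hybrid Spectral Parameters and Acceleration of the Projection Method for Symmetric Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hybrid spectral gradient projection method combines two spectral parameters with a weight in $[0,1]$ and then projects onto a separating hyperplane. We ask how fast a choice of this single scalar can make the method on symmetric positive definite linear equations with condition number $\kappa$. When both parameters are measured along the current residual and used without backtracking, weights in $[0,1]$ need $\Omega(\kappa\log(1/\epsilon))$ iterations in the worst case to reduce the residual by a factor $\epsilon$. A rule that also uses weights larger than one, together with short steps, needs only $O(\sqrt\kappa\log(1/\epsilon))$. This is the optimal order, and the rule needs no eigenvalue bounds. The result assumes that the constraint is inactive and that the initial residual has a relative component of at least $\epsilon$ in the top eigenspace. Under the usual relative error condition on the trial point, the best exponent of $\kappa$ tends to $3/4$ as the allowed error tends to zero. On the orthant $\mathbb R^3_+$, one equation forces every admissible choice of parameters to take $\Omega(\kappa)$ iterations.

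**Keywords:** hybrid spectral parameter; hyperplane projection; monotone equations; iteration complexity

**2020 Mathematics Subject Classification:** 65F10; 90C30; 90C60

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be monotone and let $\Omega\subset\mathbb R^n$ be closed and convex. Spectral gradient projection methods solve
$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$
by the iteration
$$z_k=x_k-\tau_kF(x_k),\qquad \mu_k=\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2},\qquad x_{k+1}=P_\Omega[x_k-\mu_kF(z_k)]. \tag{1.2}$$
The last two formulas are the projection step of Solodov and Svaiter [13]. Any line search factor has been absorbed into $\tau_k$, which is the only free quantity.

Zhang and Zhou [18] and Yu et al. [17] derived $\tau_k$ from the Barzilai–Borwein parameter $\lambda_k$ [4]. Mohammad and Abubakar [11] and Awwal et al. [2] used the hybrid $(1-\theta_k)\lambda_k+\theta_k\gamma_k$, where $\gamma_k$ is the positive parameter of Dai et al. [5] and $\theta_k\in[0,1]$. The directions in these two papers differ mainly in the weight $\theta_k$. Recently, Yoon et al. [15] analysed the unconstrained iteration under the relative error condition
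$$\|F(z_k)-F(x_k)\|\le\nu\|F(x_k)\|. \tag{1.3}$$
For strongly monotone Lipschitz equations with condition number $\kappa$, their estimate halves the error in $O(\kappa)$ iterations. This order is optimal for nonsymmetric problems [3]. We know of no better order for (1.2) even when $F$ is linear and symmetric.

Without the projection step, step sizes alone do accelerate symmetric linear problems. Young [16] used Chebyshev steps, and Lebedev and Finogenov [10] found a stable ordering of them (see also [1]). Adaptive versions appear in [7, 12]. For the extragradient method, Kim et al. [9] studied Chebyshev acceleration through momentum, and Wu et al. [14] accelerated biaffine games with power-law schedules. In all of these methods the user chooses the length of the update. In (1.2), the length $\mu_k$ is dictated by the current residual, so a prescribed polynomial cannot simply be applied.

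This leads us to ask what the weight in [2] controls, and how much any choice of it can achieve. We answer for symmetric positive definite linear equations, measuring $\lambda_k$ and $\gamma_k$ along the current residual. When the two parameters nearly agree, the weight hardly changes $\tau_k$, but it sets $\mu_k\approx\theta_k\tau_k/2$. We make them nearly agree by deliberately keeping a large residual component at the top of the spectrum. Large weights then act as Chebyshev steps.

The resulting method needs $O(\sqrt\kappa\log(1/\epsilon))$ iterations, as conjugate gradients do, provided that the constraint is inactive and the initial residual has a relative top component of at least $\epsilon$. We also show that (1.3) with $\nu<3/4$, or an active constraint, rules out this order in the worst case.

Section 2 derives the method and Section 3 proves its complexity bound. Section 4 treats convex weights, condition (1.3) and active constraints.

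## 2 Motivation and proposed method

Write $g_k=F(x_k)$, assume $g_0\ne0$, and fix $\epsilon\in(0,1/2]$. The iteration stops when $\|g_k\|\le\epsilon\|g_0\|$, or when $z_k\in\Omega$ and $\|F(z_k)\|\le\epsilon\|g_0\|$. We then count $k+1$ iterations. Arithmetic is exact.

Call $\tau_k>0$ *admissible* if $\langle F(z_k),g_k\rangle>0$ or $F(z_k)=0$. The line search of [2] enforces the stronger inequality
$$\langle F(z_k),g_k\rangle\ge\sigma\tau_k\|g_k\|^2,\qquad\sigma>0. \tag{2.1}$$
We use the following assumptions.

**(Ai)** $F(x)=A(x-x^*)$ with $x^*,x_0\in\Omega$. The matrix $A$ is symmetric, its largest eigenvalue is $L>0$, and its smallest is at least $L/\kappa$.

**(Aii)** $\Omega$ contains the closed ball with centre $x^*$ and radius $\|x_0-x^*\|$.

**(Aiii)** The projection of $g_0$ onto the eigenspace of $L$ has norm at least $\epsilon\|g_0\|$.

For admissible parameters, $\langle F(z_k),z_k-x^*\rangle\ge0$ gives the standard estimate
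$$\|x_{k+1}-x^*\|^2\le\|x_k-\mu_kF(z_k)-x^*\|^2\le\|x_k-x^*\|^2-\mu_k^2\|F(z_k)\|^2. \tag{2.2}$$
Under (Ai) and (Aii), the operator $P_\Omega$ therefore never acts, and
$$g_{k+1}=q_k(A)g_k,\qquad q_k(t)=1-\mu_kt(1-\tau_kt). \tag{2.3}$$

Define
$$\lambda_k=\frac{\|g_k\|^2}{\langle g_k,Ag_k\rangle},\qquad\gamma_k=\frac{\|g_k\|}{\|Ag_k\|},\qquad\beta_k=1-\frac{\gamma_k}{\lambda_k}.$$
Then $1/L\le\gamma_k\le\lambda_k\le\kappa/L$. The parameters $\lambda_k,\gamma_k$ are those of [2] with zero shift, computed from the secant pair $x_k,\ x_k+g_k$ instead of $x_{k-1},x_k$. This costs one extra evaluation of $F$. In this form they are the steps of Cauchy and of Dai and Yang [6].

An *iteration with weight $\theta$* uses
$$\tau_k=(1-\theta)\lambda_k+\theta\gamma_k=\lambda_k(1-\theta\beta_k).$$
Dropping the index, we have
$$\frac{\langle F(z),g\rangle}{\|g\|^2}=\theta\beta,\qquad\frac{\|F(z)\|^2}{\|g\|^2}=\theta^2\beta^2+\frac{\tau^2}{\gamma^2}\beta(2-\beta).$$
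If $\beta=0$, then $z=x^*$ and the iteration stops. Otherwise, for $\theta,\tau>0$, the parameter is admissible and
$$\frac1\mu=\frac{\theta\beta}{\tau}+\frac{\tau(2-\beta)}{\theta\gamma^2}. \tag{2.4}$$
Thus $\mu=\gamma/2$ when $\theta=1$, and $\mu/\tau\to\theta/2$ as $\beta\to0$ for any fixed weight.

Next we choose the weights. For a power of two $\ell\ge2$, put
$$y_j=\tfrac12\sin^2\frac{j\pi}{2\ell},\qquad 1\le j<\ell.$$
With $\cos\varphi=1-4y$,
$$\prod_{j=1}^{\ell-1}\Big(1-\frac y{y_j}\Big)=\frac{\sin\ell\varphi}{\ell\sin\varphi}=G_{1,0}G_{2,0}G_{4,0}\cdots G_{\ell/2,0},\qquad G_{d,\alpha}=\frac{\cos d\varphi-\alpha}{1-\alpha}. \tag{2.5}$$
Split each factor repeatedly by
$$G_{2d,\alpha}=G_{d,-\alpha'}G_{d,\alpha'},\qquad\alpha'=\sqrt{(1+\alpha)/2},$$
keeping the written order. This orders the linear factors $1-y/y_j$. We call the result the *stable order*. The device is that of [10, 1].

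The constants $K,R,B$ below are absolute and are fixed in Section 3.

**Algorithm 1**

**Step 0.** Given $x_0$ and $\epsilon$, set $J=\lceil B\log(1/\epsilon)\rceil$. Apply the stopping test in every iteration of (1.2).

**Step 1.** Perform $2J$ iterations with weight $1$. Set $\bar\gamma=\gamma_{2J}$ and $\ell=2$.

**Step 2.** Set $T=K\ell^2\bar\gamma$ and perform the following *round* $J$ times.

- (a) While $\gamma_k<T$, iterate with $\tau_k=0.7\bar\gamma$.
- (b) Perform one iteration with weight $1$.
- (c) Sweep $R$ times through the weights $\theta=2/y_j$, $1\le j<\ell$, in the stable order.

**Step 3.** Double $\ell$ and return to Step 2.

**Remark 2.1.** Part (a) shrinks the top of the residual until $\gamma_k$ is large. Part (b) is then a long step, after which the top dominates the residual. It stays dominant throughout part (c), which reduces the rest.

**Remark 2.2.** For almost every $x_0$, (Aiii) holds once $\epsilon$ is small enough. If $\Omega=\mathbb R^n$ and a bound $\bar L\ge L$ is known, it can be enforced for every $x_0$. Append the equation $\bar Lu=0$ in a new unknown $u$, started at $\|g_0\|/\bar L$. The relative top component is then at least $1/\sqrt2$, and $\kappa$ becomes $\kappa\bar L/L$.

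## 3 Convergence Analysis

We assume (Ai)–(Aiii) and scale so that $L=1$ and $\|g_0\|=1$. In the four lemmas, $c$, $C$ and the constants in $O(\cdot)$ are positive, absolute and independent of $K,R,B$. We write $\mathbb E f(t)=\langle g,f(A)g\rangle/\|g\|^2$ for the spectral average at the current residual $g$.

**Lemma 3.1.** *There is $c_0>0$ with the following property. Let $y\in[0,1/4]$ and $|y_j'-y_j|\le c_0\ell^{-2}$ for all $j$. Then every initial product of the factors $1-y/y_j'$, taken in the stable order, has modulus at most $2$. The full product has modulus at most $(1+\ell^2y)^{-c_0}$.*

*Proof.* Let $Q(y)=\prod_{j\in S}(1-y/y_j)$ be an unperturbed initial product. By induction on the splitting, $Q$ is a product of functions $G_{d,\alpha}$ with $\alpha\le0$. Hence $|Q|\le1$ on $[0,1/4]$. For the full product, (2.5) and $\sin^2\varphi\ge4y$ also give $4\ell^2yQ(y)^2\le1$.

Put $W=\ell^{-2}$ and $\zeta=y+iW$. Markov's inequality states that $\max|p'|\le8d^2\max|p|$ on $[0,1/4]$ for polynomials of degree at most $d$. By Taylor's formula, $|p(\zeta)|\le e^{32}\max|p|$ when $d\le2\ell$. Thus $|Q(\zeta)|\le C$. For the full product, taking $p=yQ^2$ gives $|Q(\zeta)|\le C/(\ell\sqrt y)$.

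We have $y_j\ge j^2W/2$ and $|y_j-y_m|\ge(j-m)^2W/2$. Comparing each node with the node nearest to $y$ gives $\sum_jW/|y_j-\zeta|\le C$. The function
$$\Phi(u)=\prod_{j\in S}\frac{|y_j-y|+u}{y_j}$$
is convex for $u\ge0$, and
$$\Phi(W)\le|Q(\zeta)|\prod_{j\in S}\Big(1+\frac W{|y_j-\zeta|}\Big)\le C|Q(\zeta)|.$$
For $c_0\le0.1$ we also have $\prod_{j\in S} y_j/y_j'\le1+Cc_0$. Therefore
$$\prod_{j\in S}|1-y/y_j'|\le(1+Cc_0)\Phi(c_0W)\le(1+Cc_0)\big(|Q(y)|+Cc_0|Q(\zeta)|\big).$$
For small $c_0$ this is at most $2$, and for the full product it is at most $0.6/(\ell\sqrt y)$. After decreasing $c_0$, the last assertion follows for $\ell^2y\ge0.4$.

If $\ell^2y\le0.4$, all factors lie in $[0,1]$. Since $y_1'\le2W$, the full product is at most $1-\ell^2y/2\le(1+\ell^2y)^{-1/2}$. □

From now on $y=t(1-t)$ with $t\in[0,1]$. For a polynomial $q$ with $q(1)>0$, define its *normalization*
$$\tilde q(t)=\begin{cases}q(t),&t\le1/2,\\ q(t)/q(1),&t>1/2.\end{cases}$$
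Normalization commutes with products. The polynomials (2.3) satisfy
$$q(1)-q(t)=\mu(1-t)\big(\tau(1+t)-1\big). \tag{3.1}$$

**Lemma 3.2.** *There is an absolute constant $C_0$ such that the following holds if $B\ge C_0$ and the algorithm does not stop in Step 1. For some $k_0\le J$, we have $\|g_{k_0}\|\le\epsilon^{-C_0}$, and the top component of $g_{k_0}$ has norm at least $\epsilon$. Moreover, $\bar\gamma\le1.01$ and*
$$0<q_k\le1.01,\qquad0<\tilde q_k\le1-y/4\qquad(k_0\le k<2J).$$

*Proof.* By (2.4), weight $1$ gives $q_k(t)=f(s)$, where $s=\gamma_kt$ and $f(s)=1+s(s-1)/2>0$. For $s>0$, the numbers $f(s)^2-1$ and $s^2-1$ have the same sign. Since $\mathbb E(s^2-1)=0$,
$$\mathbb E\big[f(s)^2(s^2-1)\big]=\mathbb E\big[(f(s)^2-1)(s^2-1)\big]\ge0.$$
This says that $\gamma_{k+1}\le\gamma_k$.

The top component is multiplied by $f(\gamma_k)=\max_{[0,1]}q_k\ge1$. Let $\delta_k$ be its norm divided by $\|g_k\|$, and put $\rho_k=\|g_{k+1}\|/\|g_k\|$. Then $\delta_{k+1}/\delta_k=f(\gamma_k)/\rho_k$.

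Suppose $\gamma_k>1.01$. Then $\mathbb Et^2<1.01^{-2}$, so the set $t\le0.995$ has spectral mass at least $c$. On this set $q_k\le(1-c)f(\gamma_k)$. Hence $\delta_{k+1}\ge(1+c)\delta_k$, with a smaller $c$. As $\delta_0\ge\epsilon$ and $\delta_k\le1$, the first index $k_0$ with $\gamma_{k_0}\le1.01$ is at most $C\log(1/\epsilon)$.

By the Cauchy–Schwarz inequality, $\mu_k\|F(z_k)\|\le\gamma_k\|g_k\|$, so
$$\rho_k\le1+\gamma_k\le2\gamma_k. \tag{3.2}$$
Since $f(s)\ge s^2/4$, this gives $\rho_k\le16\,\delta_{k+1}/\delta_k$. Thus $\|g_{k_0}\|\le16^{k_0}/\epsilon\le\epsilon^{-C_0}$.

For $k\ge k_0$ we have $\tau_k\in[1,1.01]$ and $\mu_k=\tau_k/2$. The remaining bounds follow from (2.3) and (3.1). □

For $k\ge 2J$, write $g_k=P(A)g_{k_0}$ with $P=q_{k_0}\cdots q_{k-1}$. Split $g_k=g^-+g^+$ according to the eigenvalues $t\le1/2$ and $t>1/2$. We shall show that every round starts with $P(1)>0$ and
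$$|\tilde P(t)|\le(1+\ell^2y)^{-J/16}. \tag{3.3}$$
Put $w=(K\ell)^{-2}$.

**Lemma 3.3.** *Let $B$ be sufficiently large in terms of $K$, and let $P(1)>0$. If (3.3) holds on $[0,1/2]$ and $\|g_k\|>\epsilon$, then*
$$\|A^ig^-\|\le2w^i\|g_k\|,\qquad i=1,2. \tag{3.4}$$
*If (3.3) holds on $(1/2,1]$ up to a factor $2$, then*
$$\|(I-A)g^+\|\le2w\|g^+\|. \tag{3.5}$$

*Proof.* For $y\ge w/2$, $i=1,2$ and large $B$,
$$(2y/w)^i(1+\ell^2y)^{-J/16}\le4K^4\Big(1+\frac1{2K^2}\Big)^{2-J/16}\le\tfrac12\epsilon^{1+C_0}.$$
Note that $\min(t,1-t)\le2y$ and $\|g_{k_0}\|\le\epsilon^{-C_0}$. Splitting $g^-$ at $t=w$ gives $\|A^ig^-\|\le w^i(\|g^-\|+\epsilon)$, which proves (3.4).

Splitting $g^+$ at $t=1-w$ gives $\|(I-A)g^+\|\le w(\|g^+\|+P(1)\epsilon)$. The top component shows that $P(1)\epsilon\le\|g^+\|$, which proves (3.5). □

**Lemma 3.4.** *Let $K$ be sufficiently large, $R=\lceil43K/c_0\rceil$, and $B$ as in Lemmas 3.2 and 3.3. Suppose a round starts at a residual $g_{\rm in}$ with $\gamma_k\le2$, $P(1)>0$ and (3.3). Let $\Gamma$ be the residual norm at the start of part (b), or $\Gamma=\epsilon$ if the algorithm stops before then.*

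1. *Every nonfinal iteration of the round is admissible, with $\mu_k\ge\tau_k/2$ and $q_k(1)>0$.*
2. *Part (a) has at most $1+5\log(2T\|g_{\rm in}\|/\Gamma)$ iterations.*
3. *If the round is completed, the product of its factors $\tilde q_k$ has modulus at most $(1+\ell^2y)^{-1}$. The round then ends with $\gamma_k\le2$ and $\|g_k\|\le60T\Gamma$.*

*Proof.* We use $wT\le1.01/K$ and $T^{-2}\le w/\ell^2$.

*Part (a).* Here $\tau\in[0.7,0.707]$ and
$$1\le\frac\mu\tau=\frac{\mathbb E(1-\tau t)}{\mathbb E(1-\tau t)^2}\le\frac1{1-\tau}.$$
Hence $0.1\le q\le1$ on $[0,1]$ and $q(1)\le0.8$. By (3.1), $0<\tilde q\le1$. So (3.3) persists and $\|g\|$ does not increase. Each iteration multiplies $\|g^+\|$ by at most $0.8$ and $\gamma_k$ by at most $10$.

Whenever an iteration of part (a) is taken, (3.4) gives
$$\|g^+\|\ge\|Ag\|-\|Ag^-\|\ge(1/T-2w)\|g\|\ge\frac{\|g\|}{2T}.$$
At such an iterate $\|g\|>\epsilon$, so part (a) is finite. Also $\|g\|\ge\Gamma$, which proves assertion 2.

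*Part (b).* Part (a) began with $\gamma_k\le2<T$, so now $\tau=\gamma_k\in[T,10T]$. By (3.4), before the step,
$$\|g^+\|\ge(1/\tau-2w)\Gamma\ge\frac{\Gamma}{2\tau}.$$
On $(1/2,1]$, the factor $q(t)=f(\tau t)$ is increasing and at least $\tau^2/16$. Thus (3.3) persists on this interval, and the new norm $a$ of $g^+$ is at least $\tau\Gamma/32$.

On $[0,1/2]$ we have $0<q\le1+\tau^2t^2/2$. By (3.4), the new norm of $g^-$ is at most
$$(1+\tau^2w^2)\Gamma\le2\Gamma\le64a/T.$$
By (3.2), the new residual has norm at most $20T\Gamma$. Finally, on all of $[0,1]$,
$$0<\tilde q\le(1+21K\ell^2y)^2\le(1+\ell^2y)^{42K}. \tag{3.6}$$

*Part (c).* We prove by induction that every iterate of this part satisfies
$$\|g^+\|\ge a/2,\qquad\|g^-\|\le128a/T,\qquad\|(I-A)g^+\|\le2w\|g^+\|. \tag{3.7}$$
This holds at the first iterate, by part (b) and (3.5).

At an iterate satisfying (3.7),
$$\mathbb E(1-t)\le2w+CT^{-2}\le Cw,\qquad\mathbb E(1-t)^2\le4w^2+CT^{-2}\le Cw/\ell^2.$$
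The mean of $t$ is $1/\lambda$, and its variance is $\beta(2-\beta)/\gamma^2$. Hence $\lambda,\gamma=1+O(w)$ and $\beta=O(w/\ell^2)$. The weight $\theta=2/y_j$ lies in $[4,4\ell^2]$, so $\theta\beta=O(w)$. Now (2.4) gives
$$\tau=1+O(w),\qquad1/\mu=y_j+O(w). \tag{3.8}$$
For large $K$ the parameter is therefore admissible, with $\tau/2\le\mu\le4\ell^2/j^2$. It follows that
$$|q(t)-1|\le\frac C{K^2j^2}\qquad(1-4w\le t\le1). \tag{3.9}$$

By (2.3) and (3.1), we can write $\tilde q(t)=1-y/y_j'$, where
$$y_j'=\frac{1-t}{\mu(1-\tau t)}\quad(t\le1/2),\qquad y_j'=\frac{t\,(1/\mu+\tau-1)}{\tau(1+t)-1}\quad(t>1/2).$$
In both cases (3.8) gives $|y_j'-y_j|\le Cw\le c_0\ell^{-2}$ for large $K$. So Lemma 3.1 applies at each fixed $t$. The product of all normalized factors of part (c) so far, including the present one, has modulus at most $2$. This gives the second inequality of (3.7) at the next iterate, and (3.5) gives the third.

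The bounds (3.9) sum to at most $CR/K^2=O(1/K)$. So the product of the unnormalized factors so far lies in $[2/3,3/2]$ on $[1-4w,1]$. By (3.5), the part of $g^+$ in this interval had norm at least $\sqrt3a/2$ at the start of part (c). It still has norm at least $a/2$, and the induction is complete.

At the end of the round, $\gamma_k=1+O(w)\le2$, and part (c) has multiplied the residual norm by at most $3$. By (3.6) and Lemma 3.1, the normalized product of the whole round has modulus at most
$$(1+\ell^2y)^{42K-c_0R}\le(1+\ell^2y)^{-1}.\qquad\square$$

Fix $K,R,B$ as in Lemma 3.4. We can now prove the main result.

**Theorem 3.5.** *Under (Ai)–(Aiii), Algorithm 1 stops after at most $C\sqrt\kappa\log(1/\epsilon)$ iterations, where $C$ is an absolute constant. Each iteration uses at most three evaluations of $F$, and $\|x_k-x^*\|$ is nonincreasing. Every nonfinal iteration satisfies the line search inequality (2.1) for all $\sigma\le L\epsilon^2/(2\kappa^3)$.*

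*Proof.* We may assume that the algorithm does not stop in Step 1. Since $1-y/4\le(1+4y)^{-1/16}$, Lemma 3.2 supplies the hypotheses of Lemma 3.4 for the first round. Each round preserves them. After the $J$ rounds with a given $\ell$,
$$|\tilde P|\le(1+\ell^2y)^{-J}\le(1+4\ell^2y)^{-J/4},$$
so (3.3) also holds for $2\ell$. Thus Lemma 3.4 applies to every round.

Since $\gamma_k\le\kappa$, part (b) can be reached only when $T\le\kappa$. Part (a) is finite, so the algorithm stops at the latest in the first round with $T>\kappa$. All rounds therefore have $\ell\le2\sqrt\kappa$.

Let $T_i$ and $\Gamma_i$ belong to the $i$-th round, and put $\Gamma_0=\|g_{2J}\|\le1.01^{2J}\epsilon^{-C_0}$. Part (a) of round $i$ has at most
$$1+5\log(120T_i^2)+5\log(\Gamma_{i-1}/\Gamma_i)$$
iterations. The last terms telescope to at most $5\log(\Gamma_0/\epsilon)=O(J)$. The total count is therefore
$$O(J)+J\sum_{\ell=2,4,8,\dots;\ \ell\le2\sqrt\kappa}O\big(\log(K\ell)+R\ell\big)=O(J\sqrt\kappa).$$

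The distances to $x^*$ are nonincreasing by (2.2), and hence $\|g_k\|\le\kappa$. In a nonfinal iteration,
$$\tau_k<\lambda_k\le\frac{\langle g_k,A^{-1}g_k\rangle}{\|g_k\|^2}\le\kappa.$$
Expanding the square then gives $\|z_k-x^*\|\le\|x_k-x^*\|$. So $z_k\in\Omega$, and the stopping test implies $\|F(z_k)\|>\epsilon$. Consequently
$$\frac{\langle F(z_k),g_k\rangle}{\tau_k\|g_k\|^2}=\frac{\mu_k\|F(z_k)\|^2}{\tau_k^2\|g_k\|^2}\ge\frac{\epsilon^2}{2\kappa^3}.\qquad\square$$

**Remark 3.6.** This order is optimal under (Ai)–(Aiii), by the classical Chebyshev argument (see [8]). Let $\kappa\ge4$ and $\Omega=\mathbb R^{d+1}$. Let $A$ be diagonal, with entries the extremal points $t_0,\dots,t_d$ of the Chebyshev polynomial $\mathcal T_d$ shifted to $[1/\kappa,1]$. Their Lagrange basis satisfies
$$\Lambda:=\sum_j|l_j(0)|=\mathcal T_d\Big(\frac{\kappa+1}{\kappa-1}\Big)\le e^{3d/\sqrt\kappa}.$$
Give $g_0$ the squared coordinates $|l_j(0)|/(2\Lambda)$, and add $1/2$ at $t_j=1$, so that (Aiii) holds. If $\deg P\le d$ and $P(0)=1$, then
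$$\|P(A)g_0\|\ge\frac1{2\Lambda}\sum_j|l_j(0)P(t_j)|\ge\frac1{2\Lambda}.$$
This bound applies to $F(x_k)$ and $F(z_k)$ whenever $2k+1\le d$.

## 4 Worst-Case Comparisons

We now compare Algorithm 1 with restricted parameter rules, and then consider an active constraint. All problems below satisfy (Ai), and we take $L=1$ in the proofs.

**Proposition 4.1.** *Let $\kappa\ge4$, $\Omega=\mathbb R^2$, $A=\operatorname{diag}(1,1/\kappa)$ and $g_0=(1,1)^T$. Every sequence of iterations with weights $\theta_k\in[0,1]$ needs at least $\frac\kappa8\log(1/\epsilon)$ iterations.*

*Proof.* Since $\gamma_k\le\tau_k\le\lambda_k$,
$$\|F(z_k)\|^2-\langle F(z_k),g_k\rangle=\Big(\frac{\tau_k^2}{\gamma_k^2}-\frac{\tau_k}{\lambda_k}\Big)\|g_k\|^2\ge0.$$
Thus $0\le\mu_k\le\tau_k$. Suppose that both coordinates of $g_k$ are positive and the first is at least the second. Then $1\le\tau_k\le2$, so $q_k(1)\ge1$ and $1-2/\kappa\le q_k(1/\kappa)\le1$. The supposition therefore persists.

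The second coordinates of $F(x_k)$ and $F(z_k)$ are at least $(1-2/\kappa)^{k+1}\ge e^{-4(k+1)/\kappa}$. Stopping requires this to be at most $\sqrt2\epsilon\le\sqrt\epsilon$. □

For $0<\nu<3/4$, define
$$\phi_\nu=\arccos\frac1{2\sqrt{1-\nu}},\qquad p_\nu=\frac\pi{2(\pi-\phi_\nu)}.$$
Then $p_\nu>1/2$, and $p_\nu\to3/4$ as $\nu\to0$. The idea of using steps with power-law frequencies in the next theorem is due to Wu et al. [14], who applied it to biaffine games.

**Theorem 4.2.**

1. *Let $0<\nu<3/4$ and $\kappa>1$. There is a problem with $\Omega=\mathbb R^n$ on which all positive parameters satisfying (1.3) give*
$$\min\{\|F(x_k)\|,\|F(z_k)\|\}\ge(1-\nu)\exp(-C_\nu k\kappa^{-p_\nu})\|g_0\|.$$
*This problem satisfies (Aiii) for $\epsilon\le\kappa^{-1/2}$.*
2. *Let $0<\nu<1$ and $p>3/4$. There is a rule, using $L$, that satisfies (1.3) and stops within $C_{\nu,p}\,\kappa^p\log(1/\epsilon)$ iterations on every problem satisfying (Ai) and (Aii).*

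*Proof.* Condition (1.3) implies admissibility and $\|F(z_k)\|\ge(1-\nu)\|g_k\|$. It also gives
$$\Big|\frac{\mu_k}{\tau_k}-1\Big|=\frac{|\langle F(z_k),g_k-F(z_k)\rangle|}{\|F(z_k)\|^2}\le\eta:=\frac\nu{1-\nu}. \tag{4.1}$$
For $0<p<1$ and $|\arg a|<\pi$, we have $\int_0^\infty\log(1+as)s^{-1-p}ds=\pi a^p/(p\sin\pi p)$. Taking $a=e^{\pm i(\pi-\phi)}$ and adding,
$$\int_0^\infty\log(1-2s\cos\phi+s^2)\frac{ds}{s^{1+p}}=\frac{2\pi\cos(p(\pi-\phi))}{p\sin\pi p}. \tag{4.2}$$

*Part 1.* Put $p=p_\nu$ and $h(s)=\log(1-2s\cos\phi_\nu+s^2)$. By (4.1),
$$q_k(t)\ge e^{h(r_kt)},\qquad r_k=\sqrt{\mu_k\tau_k}.$$
The function $h$ is first negative and then positive, and its integral (4.2) vanishes. Let $X$ have density $p\kappa^{-p}x^{-1-p}$ on $[1/\kappa,\infty)$. Then $\mathbb Eh(rX)\ge0$ for every $r>0$.

Obtain $Y$ by rounding $\min(X,1)$ up to the grid $\{\exp(-j\kappa^{-p}):j\ge0\}$. Then
$$\mathbb E|\log(X/Y)|\le(1+1/p)\kappa^{-p}.$$
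Since $sh'(s)$ is bounded, $\mathbb Eh(rY)\ge-C_\nu\kappa^{-p}$ for every $r>0$.

Let $A$ be diagonal, with entries the finitely many values of $Y$. Let the squared coordinates of $g_0$ be their probabilities. Jensen's inequality gives
$$\log\|g_k\|\ge\sum_{i<k}\mathbb E\log q_i(Y)\ge-C_\nu k\kappa^{-p}.$$
Finally, $Y=1$ has probability at least $\kappa^{-p}$, which gives the claim about (Aiii).

*Part 2.* We may assume $p<1$ and decrease $\nu$. Constants now depend on $p$ and $\nu$. Put
$$h(s)=\log\big(1-s(1-s)+\eta s|1-s|\big).$$
For small $\nu$, this function is negative on $(0,1)$ and positive on $(1,\infty)$. By (4.1), each iteration satisfying (1.3) has $0<q_k(t)\le e^{h(\tau_kt)}$.

By (4.2) with $\phi=\pi/3$ and dominated convergence, $\int_0^\infty h(s)s^{-1-p}ds<0$ for small $\nu$. Riemann sums in the variable $\log s$ converge to this integral uniformly in the offset of the grid. We can thus fix $\varrho\in(1,2]$ such that
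$$\sum_{j\in\mathbb Z}(s\varrho^j)^{-p}h(s\varrho^j)\le-2\qquad(s>0).$$
Since $h(s)=O(s)$ at zero, for sufficiently small $b_0\le\nu/2$ the numbers $b_j=b_0\varrho^j$ satisfy
$$\sum_{j\ge0}b_j^{-p}h(b_jt)\le-t^p\qquad(0<t\le1).$$

Put $\psi(s)=\min(s,s^p)$. For $i\ge1$ we claim that
$$\sum_{j=0}^ib_j^{-p}h(b_jt)\le-cb_i^{-p}\psi(b_it),\qquad\sum_{j=0}^i\max\{-h(b_jt),0\}\le C\min(1,b_it). \tag{4.3}$$
If $b_it\ge1$, the first bound holds because the omitted terms are nonnegative. Otherwise every term is nonpositive, and the term $j=i-1$ suffices. The second bound is a geometric sum.

Run stages $i=1,2,\dots$, with a large constant $D$. In stage $i$ a clock runs through $(0,Db_i^p]$. For each $j\le i$, use the parameter $b_j$ once at every multiple of $b_j^p$, breaking ties arbitrarily. At time $u$ it has been used between $ub_j^{-p}-1$ and $ub_j^{-p}$ times. By (4.3), as long as (1.3) has held, the partial products within a stage are at most $e^C$. The product over stage $i$ is at most $e^{-D'\psi(b_it)}$, where $D'=cD-C$.

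In stage 1, condition (1.3) holds because $\tau_k\le\nu$. In every later stage, for large $D$,
$$\tau_k\|Ag_k\|\le\varrho e^C\sup_{s>0}\big(se^{-D'\psi(s)}\big)\|g_0\|\le\tfrac\nu2\|g_0\|.$$
By induction, (1.3) holds until the residual has been halved. This happens by the end of the first stage with $b_i\ge\kappa$, hence within $O(\kappa^p)$ iterations. Restart the schedule after each halving. □

The last result shows that (Aii) cannot be dropped. It covers every admissible rule, including that of [2] and rules that know $A$ in advance.

**Theorem 4.3.** *For every $\kappa\ge16$ there is a problem with $\Omega=\mathbb R^3_+$, satisfying (Ai) and (Aiii), on which every admissible sequence of parameters gives*
$$\|x_k-x^*\|\ge\tfrac12\|x_0-x^*\|,\qquad\min\{\|F(x_k)\|,\|F(z_k)\|\}>\tfrac1{70}\|g_0\|$$
*for all $k\le\kappa/116^2$.*

*Proof.* Put $\xi=\kappa^{-1/2}$, $s=\sqrt{1-2\xi^2}$ and $b=(1-s)/2\le\xi^2$. The vectors
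$$u_1=(1-b,-b,\xi)^T,\qquad u_2=(-b,1-b,\xi)^T,\qquad u_3=(-\xi,-\xi,s)^T$$
are orthonormal. Let them be eigenvectors of $A$ with eigenvalues $1$, $1/2$ and $\xi^2$. Take $x^*=0$ and $x_0=(0,0,1)^T$. Then $\|g_0\|\le1.2\xi$ and $\langle u_1,g_0\rangle=\xi$, so (Aiii) holds.

Put $d_k=\mu_k\|F(z_k)\|$. By (2.2), $\|x_k\|\le1$ and $\sum d_k^2\le1$.

Suppose that the third coordinate of $x_k\in\Omega$ is at least $1/2$. Then
$$\langle u_i,x_k\rangle\ge\xi/2-\xi^2\ge\xi/4,\qquad i=1,2.$$
For every $\tau\ge0$ we have $\max\{|1-\tau|,|1-\tau/2|\}\ge(1+\tau)/7$. So $v=F(x_k-\tau g_k)$ satisfies
$$\|v\|\ge\frac{(1+\tau)\xi}{56},\qquad|\langle u_3,v\rangle|\le(1+\tau)\xi^2\le56\xi\|v\|. \tag{4.4}$$
The third coordinate of $v$ therefore has modulus at most $58\xi\|v\|$.

Projection onto $\Omega$ does not decrease any coordinate. By induction, for $k\le\kappa/116^2$ the third coordinate of $x_k$ is at least
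$$1-58\xi\sum_{i<k}d_i\ge1-58\xi\sqrt k\ge\tfrac12.$$
The residual bounds follow from (4.4) with $\tau=0$ and $\tau=\tau_k$. □

## 5 Conclusions

When the two spectral parameters are measured along the current residual, the hybrid weight controls the length of the projection step. For symmetric positive definite linear equations satisfying (Aii) and (Aiii), weights beyond one let this single scalar attain the optimal order $\sqrt\kappa\log(1/\epsilon)$. The relative error condition raises the best exponent to $3/4$ in the limit $\nu\to0$. An active orthant constraint can force the exponent $1$.

The constants in Algorithm 1 are large, and we make no claim about its floating point performance. We have not determined whether the order $\sqrt\kappa$ is attainable without (Aiii) and without enlarging the system. The exact exponent for a fixed $\nu>0$ also remains open, as does the unconstrained complexity of the original lagged rule of [2].
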